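# A short proof of the Gong–Dong–Wang optimality conditions in vector set-valued optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the epiderivative conditions of Gong, Dong and Wang for a Henig efficient pair of a constrained set-valued problem in normed spaces. The hypotheses are theirs. The ordering cone has a base, the necessary conditions require a constraint cone with nonempty interior, and the characterization also requires cone-convexity and their constraint qualification. The necessary conditions follow from one algebraic identity and one separation, and the sufficient condition from one substitution. Their conditions for super-efficient pairs (bounded base), globally proper efficient pairs (nonzero ordering cone), $f$-efficient pairs and strongly efficient pairs follow as corollaries.

*Keywords:* Set-valued optimization; Henig efficiency; Epiderivative; Multiplier rule

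## 1. Introduction

Optimality conditions for set-valued problems are commonly expressed through tangent cones to a graph or an epigraph, an approach that goes back to Aubin [1]. Corley [2] obtained a Fritz John rule by separating the range of a Clarke derivative from an open cone. Götz and Jahn [3] proved a multiplier rule for contingent epiderivatives, and Lalitha et al. [4] treated Clarke epiderivatives.

Gong, Dong and Wang [5] established such conditions for proper efficiency. Their main result concerns Henig efficiency and has four parts: a primal necessary condition, a Fritz John rule, a sufficient condition, and a characterization for convex problems under a constraint qualification [5, Theorem 3.1, Proposition 3.1, Theorem 3.2, Corollary 3.1]. They repeat the argument for two other notions of solution. Later, Ha [6] treated many kinds of efficiency together, as minimality with respect to an open cone. Higher-order conditions were given by Anh et al. [7] and by Wang and Yu [8].

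A common framework removes the repetition, but the basic step remains: one must pass from optimality to tangent directions while keeping the constraint value, which later yields complementary slackness. Let $v_n\to v_0$ be image points whose quotients $t_n(v_n-v_0)$ converge. The customary argument, followed in [5], works with $v_0+t_n(v_n-v_0)$ and needs $t_n\geqslant1$. One assumes that the limit lies in a forbidden open cone, deduces that the direction is nonzero and hence that $t_n$ becomes large, selects an index, rescales, and recovers a better feasible point.

We attach the quotient to $v_n$ instead of $v_0$:
$$v_n+t_n(v_n-v_0)=(1+t_n)v_n+t_n(-v_0). \tag{1}$$
The limit is unchanged, and the right-hand side shows that every term avoids the forbidden cone, whatever the value of $t_n>0$. This replaces the whole argument just described. We know of no earlier use of (1) for this theorem. The other steps also become short, and no result of [5] is used.

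The remaining ideas are known. Working in the image space is classical (see [9]), the separation step follows Corley [2], and the use of a general cone follows Ha [6]. The relations among proper efficiency notions and their scalarizing functionals can be found in [10–12]; we prove those that we need. The only outside theorem used is the Hahn–Banach theorem.

Section 2 fixes the notation. Section 3 proves the main result, stated as Theorem 3.3, and deduces the other optimality conditions of [5].

## 2. Preliminaries and definitions

Let $X,Y,Z$ be real normed spaces, let $C\subset Y$ and $D\subset Z$ be closed pointed convex cones, and let $U$ be the closed unit ball of $Y$. For a cone $P$, we write $P^*$ for the set of continuous linear functionals that are nonnegative on $P$. The set $C^\sharp$ consists of those $f\in Y^*$ that are positive on $C\setminus\{0\}$.

A *base* of $C$ is a nonempty convex set $B$ with $C=\operatorname{cone}(B)$ and $\delta:=\inf_{b\in B}\|b\|>0$. Given a base, put
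$$C_\varepsilon(B)=\operatorname{cone}(B+\varepsilon U)\quad(0<\varepsilon<\delta),\qquad C^\Delta(B)=\{f\in Y^*:\inf f(B)>0\}.$$

Let $P$ be a convex cone with nonempty interior. Then $P+\operatorname{int}P\subset\operatorname{int}P$, and every nonzero element of $P^*$ is positive on $\operatorname{int}P$. We use the separation theorem in the following form.

**(S)** *If a nonempty convex set $Q$ misses $-\operatorname{int}P$, then some nonzero $\ell\in P^*$ is nonnegative on $Q$.*

Indeed, [13, Theorem 3.4(a)] gives a continuous linear $\ell\ne0$ with $\sup\ell(-\operatorname{int}P)\leqslant\inf\ell(Q)$. The supremum is finite and equals the supremum over the cone $-P$, so it is $0$.

For $F:X\to2^Y$ and $G:X\to2^Z$, with $S=\operatorname{dom}F$, consider the problem
$$\min F(x)\quad\text{subject to}\quad x\in A:=\{x\in S:G(x)\cap-D\neq\emptyset\}.\tag{SVOP}$$
Fix $x_0\in A$ and $y_0\in F(x_0)$. The symbol $z_0$ always denotes an element of $G(x_0)\cap-D$, and $p_0=(x_0,y_0,z_0)$. The epigraphs of $(F,G)$ and of its restriction $(F_A,G_A)$ to $A$ are
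$$E=\{(x,y,z):y\in F(x)+C,\ z\in G(x)+D\},\qquad E_A=\{(x,y,z)\in E:x\in A\}.$$
If $F$ is $C$-convex and $G$ is $D$-convex, their epigraphs are convex, and hence so is $E$.

We describe the four epiderivatives of [5] by their graphs.

**Definition 2.1.** Consider limits $h=\lim t_n(p_n-p_0)$ with $t_n>0$ and $p_n=(x_n,y_n,z_n)\in E$.

- The graph $\Gamma_Y$ of the $Y$-epiderivative $Y(F,G)(p_0)$ consists of those with $(y_n,z_n)\to(y_0,z_0)$.
- The graph $\Gamma_T$ of the contingent epiderivative $D(F,G)(p_0)$ consists of those with $p_n\to p_0$.
- The graph $\Gamma_R$ of the radial epiderivative $R(F_A,G_A)(p_0)$ consists of those with $p_n\in E_A$.

The graph $\Gamma_C$ of the Clarke epiderivative $C(F,G)(p_0)$ consists of all $h$ such that, whenever $E\ni p_n\to p_0$ and $0<s_n\to0$, there are $h_n\to h$ with $p_n+s_nh_n\in E$.

**Remark 2.1.** (a) $\Gamma_C$ is a convex cone. It contains $0$, rescaling $s_n$ gives positive multiples, and applying the definition first at $p_n$ and then at $p_n+s_nh_n$ gives sums. Taking $p_n=p_0$ shows that $\Gamma_C\subset\Gamma_T$, and clearly $\Gamma_T\subset\Gamma_Y$.

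(b) Constant sequences give $E_A-p_0\subset\Gamma_R$.

(c) If $E$ is convex, then $E-p_0\subset\Gamma_T$: for $p\in E$, take $p_n=p_0+(p-p_0)/n$ and $t_n=n$.

**Definition 2.2.** A pair $(f,u)\in Y^*\times D^*$ is a *multiplier on* $\Gamma\subset X\times Y\times Z$ if
$$u(z_0)=0\quad\text{and}\quad f(y)+u(z)\geqslant0\quad\text{for all }(x,y,z)\in\Gamma.$$

**Definition 2.3.** Put $V=F(A)-y_0$. The pair $(x_0,y_0)$ is

- *weakly $K$-efficient*, for a convex cone $K\subset Y$, if $V\cap-\operatorname{int}K=\emptyset$;
- *Henig efficient* if it is weakly $C_\varepsilon(B)$-efficient for some $\varepsilon\in(0,\delta)$;
- *super-efficient* if $\operatorname{cone}(V)\cap(U-C)\subset MU$ for some $M>0$;
- *globally proper efficient* if $V\cap-H=\{0\}$ for some pointed convex cone $H$ with $C\setminus\{0\}\subset\operatorname{int}H$;
- *$f$-efficient*, for $f\in C^*\setminus\{0\}$, if $f\geqslant0$ on $V$;
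- *positive properly efficient* if $f\geqslant0$ on $V$ for some $f\in C^\sharp$;
- *strongly efficient* if $V\subset C$.

## 3. Epiderivatives and optimality conditions

In this section $K$ is a convex cone in $Y$ with $C\subset K$ and $\operatorname{int}K\neq\emptyset$. Where stated, we impose the constraint qualification of [5]:

**(C)** For each $u\in D^*\setminus\{0\}$ there are $x\in A$ and $z\in G(x)$ with $u(z)<0$.

We begin with the primal necessary condition.

**Theorem 3.1.** *Let $\operatorname{int}D\ne\emptyset$ and let $(x_0,y_0)$ be weakly $K$-efficient. Then, for every $z_0$,*
$$(y,z+z_0)\notin-\operatorname{int}(K\times D)\quad\text{for all }(x,y,z)\in\Gamma_Y.\tag{2}$$

**Proof.** Let $P=K\times D$ and let $N$ be the complement of $-\operatorname{int}P$. Then $N$ is closed and stable under positive scaling, and $N+P\subset N$.

Every $(x,y,z)\in E$ satisfies $(y-y_0,z)\in N$. For $y\in F(x)$ and $z\in G(x)$ this is the hypothesis, since $z\in-\operatorname{int}D$ forces $x\in A$. Adding $C\times D\subset P$ gives the rest of $E$.

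Now take $(x,y,z)\in\Gamma_Y$, with sequences as in Definition 2.1. The points $v_n=(y_n-y_0,z_n)\in N$ converge to $v_0=(0,z_0)\in-P$. By (1),
$$(y,z+z_0)=\lim\,[v_n+t_n(v_n-v_0)]=\lim\,[(1+t_n)v_n+t_n(-v_0)]\in\operatorname{cl}(N+P)=N.\qquad\square$$

Separation turns (2) into a Fritz John rule.

**Proposition 3.1.** *Under the hypotheses of Theorem 3.1, fix $z_0$ and a convex set $\Gamma$ with $0\in\Gamma\subset\Gamma_Y$, for example $\Gamma=\Gamma_C$. Then there is a multiplier $(f,u)\neq(0,0)$ on $\Gamma$ with $f\in K^*$.*

**Proof.** By (2) and (S), some nonzero $(f,u)\in K^*\times D^*$ is nonnegative on the convex set $\{(y,z+z_0):(x,y,z)\in\Gamma\}$. Since $0\in\Gamma$, we have $u(z_0)\geqslant0$. Since $z_0\in-D$, it follows that $u(z_0)=0$. Thus $f(y)+u(z)\geqslant0$ on $\Gamma$. $\square$

The sufficient condition needs neither convexity nor interior points of $D$.

**Theorem 3.2.** *Suppose that, for some $z_0$, $(f,u)$ is a multiplier on a set containing $E_A-p_0$, for example on $\Gamma_R$. Then $f\geqslant0$ on $V$. In particular, if $f\in K^*\setminus\{0\}$, then $(x_0,y_0)$ is weakly $K$-efficient.*

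**Proof.** If $x\in A$ and $y\in F(x)$, then $(x,y,0)\in E_A$. Hence $0\leqslant f(y-y_0)+u(-z_0)=f(y-y_0)$. The last assertion holds because a nonzero $f\in K^*$ is negative on $-\operatorname{int}K$. $\square$

**Corollary 3.1.** *Let $E$ be convex, let $\operatorname{int}D\ne\emptyset$, and assume* (C). *Then $(x_0,y_0)$ is weakly $K$-efficient if and only if, for some $z_0$, there is a multiplier $(f,u)$ on $\Gamma_T$ with $f\in K^*\setminus\{0\}$.*

**Proof.** By Remark 2.1(c), $E-p_0\subset\Gamma_T$, so Theorem 3.2 gives sufficiency. For necessity, take any $z_0$ and apply Proposition 3.1 to $\Gamma=E-p_0$. By linearity and continuity, the resulting pair is a multiplier on $\Gamma_T$. If $f=0$, then $u\ne0$ and $u(z)=u(z-z_0)\geqslant0$ for all $z\in G(A)$, contrary to (C). $\square$

We now read off the main result. Parts (i)–(iv) are Theorem 3.1, Proposition 3.1, Theorem 3.2 and Corollary 3.1 of [5], respectively.

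**Theorem 3.3** (Gong, Dong and Wang). *Let $B$ be a base of $C$.*

(i) *If $\operatorname{int}D\neq\emptyset$ and $(x_0,y_0)$ is Henig efficient, then there is $\varepsilon\in(0,\delta)$ such that, for every $z_0$ and every $x$,*
$$\big[Y(F,G)(x_0,y_0,z_0)(x)+(0,z_0)\big]\cap-\operatorname{int}\big(C_\varepsilon(B)\times D\big)=\emptyset.$$

(ii) *Under the hypotheses of* (i), *for every $z_0$ there is a multiplier $(f,u)\ne(0,0)$ on $\Gamma_C$ with $f\in C^\Delta(B)\cup\{0\}$.*

(iii) *If, for some $z_0$, there is a multiplier $(f,u)$ on $\Gamma_R$ with $f\in C^\Delta(B)$, then $(x_0,y_0)$ is Henig efficient.*

(iv) *Let $F$ be $C$-convex, let $G$ be $D$-convex, let $\operatorname{int}D\ne\emptyset$, and assume* (C). *Then $(x_0,y_0)$ is Henig efficient if and only if, for some $z_0$, there is a multiplier $(f,u)$ on $\Gamma_T$ with $f\in C^\Delta(B)$.*

**Proof.** Each $C_\varepsilon(B)$ is a convex cone that contains $C$ and has nonempty interior. Since $\inf f(B+\varepsilon U)=\inf f(B)-\varepsilon\|f\|$, we have
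$$C^\Delta(B)=\bigcup_{0<\varepsilon<\delta}C_\varepsilon(B)^*\setminus\{0\}.$$
Thus (i)–(iv) are the four preceding results with $K=C_\varepsilon(B)$. $\square$

This completes the proof of the main result. The remaining conditions of [5] need no further work with tangent cones. The next statement is [5, Corollary 3.2].

**Corollary 3.2.** *Under the hypotheses of Theorem 3.3*(iv), *let $B$ be bounded. Then $(x_0,y_0)$ is super-efficient if and only if, for some $z_0$, there is a multiplier $(f,u)$ on $\Gamma_T$ with $f\in\operatorname{int}C^*$.*

**Proof.** Let the pair be super-efficient with constant $M$, and take $0<\varepsilon<\delta/(M+1)$. Every point of $-\varepsilon^{-1}(B+\varepsilon U)$ lies in $U-C$ and has norm at least $\delta/\varepsilon-1>M$, so it is not in $\operatorname{cone}(V)$. Hence $V\cap-C_\varepsilon(B)=\{0\}$. The convex set $B+\varepsilon U$ omits $0$, so $C_\varepsilon(B)$ is pointed and $0\notin\operatorname{int}C_\varepsilon(B)$. The pair is therefore Henig efficient, and Theorem 3.3(iv) gives a multiplier with $\inf f(B)>0$. As $B$ is bounded, this inequality persists under small perturbations of $f$. Thus $f\in\operatorname{int}C^*$.

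Conversely, Theorem 3.2 and Remark 2.1(c) give $f\geqslant0$ on $\operatorname{cone}(V)$. Let $C^*$ contain the closed ball of radius $r>0$ about $f$. Then $f(c)\geqslant\sup_{\|g\|\leqslant r}g(c)=r\|c\|$ for $c\in C$. If $e-c\in\operatorname{cone}(V)$ with $e\in U$ and $c\in C$, then $r\|c\|\leqslant f(c)\leqslant f(e)\leqslant\|f\|$. Hence $\|e-c\|\leqslant1+\|f\|/r$. $\square$

Next we obtain [5, Theorems 3.3 and 3.4, Proposition 3.2, Corollary 3.3].

**Corollary 3.3.** *Let $C\ne\{0\}$.*

(i) *If $\operatorname{int}D\ne\emptyset$ and $(x_0,y_0)$ is globally proper efficient with cone $H$, then, for every $z_0$,* (2) *holds with $K=H$ and there is a multiplier $(f,u)\neq(0,0)$ on $\Gamma_C$ with $f\in C^\sharp\cup\{0\}$.*

(ii) *If, for some $z_0$, there is a multiplier $(f,u)$ on $\Gamma_R$ with $f\in C^\sharp$, then $(x_0,y_0)$ is positive properly efficient and globally proper efficient.*

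(iii) *Under the hypotheses of Corollary 3.1, $(x_0,y_0)$ is globally proper efficient if and only if, for some $z_0$, there is a multiplier $(f,u)$ on $\Gamma_T$ with $f\in C^\sharp$.*

**Proof.** A cone $H$ as in Definition 2.3 contains $C$ and has nonempty interior. It satisfies $0\notin\operatorname{int}H$ and $H^*\setminus\{0\}\subset C^\sharp$. So Theorem 3.1, Proposition 3.1 and Corollary 3.1 with $K=H$ give the necessary conditions. For the sufficient conditions, Theorem 3.2 gives $f\geqslant0$ on $V$, and then $H=\{0\}\cup\{y:f(y)>0\}$ satisfies Definition 2.3. $\square$

**Remark 3.1.** The assumption $C\neq\{0\}$ is tacit in [5], and the Fritz John rule in (i) needs it. Take $X=Y=Z=\mathbb R$, $C=H=\{0\}$, $D=\mathbb R_+$, $F(x)=\{x\}$ and $G(x)=\{-1\}$. Then $(0,0)$ is globally proper efficient, but the only multiplier on $\Gamma_C=\{(x,x,z):z\geqslant0\}$ is zero.

Finally, we obtain [5, Theorems 3.5 and 3.6, Proposition 3.3, Corollaries 3.4 and 3.5].

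**Corollary 3.4.** *Let $f\in C^*\setminus\{0\}$ in* (i)–(iii).

(i) *If $\operatorname{int}D\neq\emptyset$ and $(x_0,y_0)$ is $f$-efficient, then, for every $z_0$, no $(x,y,z)\in\Gamma_Y$ satisfies both $f(y)<0$ and $z+z_0\in-\operatorname{int}D$, and there is a multiplier $(\alpha f,u)\neq(0,0)$ on $\Gamma_C$ with $\alpha\geqslant0$.*

(ii) *If $(f,u)$ is a multiplier on $\Gamma_R$ for some $z_0$ and $u$, then $(x_0,y_0)$ is $f$-efficient.*

(iii) *Under the hypotheses of Corollary 3.1, $(x_0,y_0)$ is $f$-efficient if and only if $(f,u)$ is a multiplier on $\Gamma_T$ for some $z_0$ and $u$.*

(iv) *Under the same hypotheses, $(x_0,y_0)$ is strongly efficient if and only if the multiplier condition in* (iii) *holds for every $f\in C^*\setminus\{0\}$.*

**Proof.** Take $K=\{y:f(y)\geqslant0\}$. Then $\operatorname{int}K=\{y:f(y)>0\}$ and $K^*=\mathbb R_+f$, and weak $K$-efficiency is $f$-efficiency. Theorem 3.1 and Proposition 3.1 give (i), and Theorem 3.2 gives (ii). Corollary 3.1 gives (iii), after dividing the multiplier by a positive scalar. Since $C$ is a closed convex cone, strict separation [13, Theorem 3.4(b)] shows that $V\subset C$ exactly when every $f\in C^*\setminus\{0\}$ is nonnegative on $V$. Hence (iv) follows from (iii). $\square$
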